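\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{note}{Note}[section]
\newtheorem{question}{Question}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{\Large\bf Detecting arbitrary stationary anomalies\\ when only the inputs are strongly mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract.}
Sun, Yang and Zitikis proved that a Lipschitz control system with strongly mixing inputs is driven out of $p$-reasonable order by additive iid anomalies that are independent of the inputs. We reach the same conclusion for every $p>1$, every measurable transfer function, and all anomalies that are jointly stationary and ergodic with the inputs. The only exception is the unavoidable one, in which the output remains a function of the current input. The anomalies may be periodic, have long memory, or depend on the entire input path. No moments, densities or mixing rates are required. The proof rests on a law of large numbers in operator norm for strongly mixing random matrices of polynomially growing dimension. We also extend the method to vector inputs, and show that strong mixing cannot be weakened to tail triviality.

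\section{Introduction}

A control system that works properly turns similar inputs into similar outputs. This suggests a simple diagnostic: sort the observations by input and measure how much the sorted outputs oscillate. \citet{GZ2020} developed this idea for independent and identically distributed (iid) inputs, and \citet{SYZ} carried it over to time series.

The main detection results of \citet[Theorems~8.3 and~8.4]{SYZ} concern strictly stationary, strongly mixing inputs with a finite moment of order $p>1$. The baseline transfer function is Lipschitz. The anomalies are additive, iid, and independent of the inputs. Under a non-degeneracy condition, the total oscillation of $n$ sorted outputs then grows faster than $n^{1/p}$. These assumptions suit accidental measurement errors. They exclude periodic interference, persistent faults, and intruders who look at the inputs before acting.

The present paper keeps the mixing assumption on the inputs and replaces the other assumptions by joint stationarity and ergodicity. We show that the total oscillation is at least $n^{1-o(1)}$ in probability, unless the output is a function of the current input (Theorem~\ref{main}).

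Several lines of research are related to this problem. For iid pairs, the rank version of the total oscillation underlies the correlation coefficient of \citet{C2021}. Nearest neighbours in dependent samples have been studied by, e.g., \citet{HI2001} and \citet{GHL2026}. For merely ergodic pairs, regression functions can be estimated under known smoothness or variation bounds \citep{YGKM1999,MKN1999}, but not in general \citep{N1999}. \citet{AS2016} show that a classical limit theorem for shortest paths also fails for ergodic samples. To our knowledge, no earlier detection result combines strongly mixing inputs with unrestricted ergodic anomalies.

The difficulty is that the input-output pairs need not be mixing, so covariance inequalities do not apply to them. We instead prove a statement about the inputs alone that holds simultaneously for exponentially many functions. Without a mixing rate, a union bound is of no use, and we bound the operator norm of a random matrix instead. Known inequalities for dependent matrices, such as that of \citet{BMY2016}, assume geometric decay of a stronger mixing coefficient. Theorem~\ref{matrix} requires no rate.

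Section~\ref{notation} fixes the notation, and Section~\ref{examples} describes anomalies that we wish to cover. Sections~\ref{free} and~\ref{affected} treat systems without and with anomalies, respectively. Section~\ref{summary} lists what remains open. The proofs are in Appendix~\ref{proofs}.

\section{The system and its indices: basic notation}
\label{notation}

Real inputs $X_t$ and outputs $Y_t$, $t\in\mathbb{Z}$, are linked by
\[
Y_t=h(X_t,\boldsymbol{\varepsilon}_t),
\]
where $h$ is a Borel function and the random vectors $\boldsymbol{\varepsilon}_t$ are the anomalies. The baseline function is $h_0(x)=h(x,\mathbf{0})$. Throughout, the inputs are strictly stationary with a continuous marginal cdf $F$. For a strictly stationary sequence $\xi_t$, put
\[
\alpha_\xi(k)=\sup\big\{|\PP(A\cap B)-\PP(A)\PP(B)| : A\in\sigma(\xi_t,\,t\le 0),\ B\in\sigma(\xi_t,\,t\ge k)\big\}.
\]
The sequence is strongly mixing, or $\alpha$-mixing, if $\alpha_\xi(k)\to0$.

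Let $Y_{1,n},\dots,Y_{n,n}$ be the first $n$ outputs, listed in increasing order of their inputs. Ties may be broken in any way. We work with
\[
V_n=\sum_{t=2}^n|Y_{t,n}-Y_{t-1,n}|,\qquad B_{n,p}=\frac{V_n}{n^{1/p}},
\]
and, when $V_n>0$, with
\begin{equation}\label{index}
I_n=\frac1{V_n}\sum_{t=2}^n(Y_{t,n}-Y_{t-1,n})_+
=\frac12\Big(1+\frac{Y_{n,n}-Y_{1,n}}{V_n}\Big).
\end{equation}
Following \citet{SYZ}, the system is \emph{in $p$-reasonable order} if $B_{n,p}=O_\PP(1)$, and \emph{out of $p$-reasonable order} if $B_{n,p}\to_\PP\infty$.

\begin{definition}
The anomalies are \emph{effective} if there is no Borel function $g$ such that $Y_0=g(X_0)$ almost surely.
\end{definition}

If the anomalies are not effective, then the data coincide with those of an anomaly-free system with baseline function $g$. No method that treats the baseline as an arbitrary unknown function can detect them. The most that we can hope for is therefore a positive answer to the following question.

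\begin{question}\label{question}
Do all effective anomalies drive the system out of $p$-reasonable order?
\end{question}

\section{Two illustrations}
\label{examples}

Let the inputs be $\alpha$-mixing, and consider the additive model $Y_t=h_0(X_t+\delta_t)+\epsilon_t$. Recall that a mixing sequence and an independent ergodic sequence are jointly ergodic, and that time-invariant measurable functions of an ergodic sequence are ergodic.

\subsection{Persistent interference}

Let $\delta_t=0$, and let $\epsilon_t$ be a non-degenerate stationary ergodic sequence independent of the inputs. Examples are a sinusoid with irrational frequency and uniform random phase, and fractional Gaussian noise with long memory. The pairs $(X_t,Y_t)$ are stationary and ergodic, and the anomalies are effective. In neither example are the anomalies strongly mixing.

\subsection{An informed intruder}

Suppose that an intruder knows the whole input path and has an independent stationary ergodic source of randomness $\xi_t$. The intruder sets
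\[
(\delta_t,\epsilon_t)=\Gamma\big((X_{t+s},\xi_{t+s})_{s\in\mathbb{Z}}\big)
\]
for some measurable rule $\Gamma$. The pairs $(X_t,Y_t)$ are again stationary and ergodic. One such rule is the replay attack $\delta_t=X_{t-k}-X_t$, $\epsilon_t=0$. It leaves the law of the entire output sequence unchanged, yet it is effective unless $h_0(X_{-k})$ is a function of $X_0$.

\section{Systems without anomalies}
\label{free}

We first record the behaviour against which anomalies are to be recognized. Let $a_X<b_X$ be the possibly infinite endpoints of the support of $F$.

\begin{theorem}\label{baseline}
Let the inputs be ergodic, let $F$ be strictly increasing on $(a_X,b_X)$, and let $Y_t=h_0(X_t)$. If $h_0$ is continuous on $(a_X,b_X)$ and has total variation $v\in(0,\infty)$ there, then almost surely
\[
V_n\to v\qquad\text{and}\qquad I_n\to\frac12\Big(1+\frac{h_0(b_X-)-h_0(a_X+)}{v}\Big).
\]
\end{theorem}

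This is an elementary counterpart of Corollary~7.1 of \citet{SYZ} that needs neither moments nor derivatives. Such a system is in $p$-reasonable order for all $p$. The limit of $I_n$ differs from $1/2$ whenever $h_0(b_X-)\ne h_0(a_X+)$.

\section{Systems with anomalies}
\label{affected}

\subsection{Asymptotics of $B_{n,p}$ and $I_n$}

Our main result answers Question~\ref{question}.

\begin{theorem}\label{main}
Let the inputs $X_t$ be $\alpha$-mixing, let the pairs $(X_t,Y_t)$ be strictly stationary and ergodic, and let the anomalies be effective. Then the system is out of $p$-reasonable order for every $p>1$. If, in addition, $\E(|Y_0|^p)<\infty$ for some $p>1$, then
\[
n^{\kappa}\Big(I_n-\frac12\Big)\to_\PP0\qquad\text{for all}\quad 0\le\kappa<1-\frac1p .
\]
\end{theorem}

Theorems~8.3 and~8.4 of \citet{SYZ} are special cases. Indeed, iid anomalies independent of the inputs give ergodic pairs, and condition~(ii) of those theorems says precisely that the anomalies are effective. The range $p>1$ cannot be enlarged, because $\E(B_{n,1})\le2\E(|Y_0|)$.

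\begin{note}
Ergodicity rules out anomalies such as $\boldsymbol{\varepsilon}_t\equiv\boldsymbol{\varepsilon}_0$, which merely select another baseline function once and for all. If the pairs are only stationary, then almost every ergodic component has the same input law, since the inputs are ergodic. Hence the conclusions persist whenever the anomalies are effective in almost every component.
\end{note}

\subsection{Two ingredients}
\label{ingredients}

Fix $\gamma\in(0,1)$ and put $U_t=F(X_t)$, which is uniform on $[0,1)$. For $n=2^N$, let $\mathcal{C}_n$ be the partition of $[0,1)$ into
\[
K_n=2^{\lfloor\gamma N\rfloor}
\]
half-open intervals of equal length, called cells. The sets $\{(j-1)n+1,\dots,jn\}$, $j\ge1$, are called $n$-blocks.

Given a sequence $z=(z_t)_{t\ge1}$, let $(\Pi_nz)_t$ be the average of $z_s$ over those $s$ in the $n$-block of $t$ for which $U_s$ and $U_t$ lie in the same cell of $\mathcal{C}_n$. Write
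\[
\langle y,z\rangle_n=\frac1n\sum_{t=1}^ny_tz_t,\qquad |z|_n^2=\langle z,z\rangle_n.
\]
For every realization of the inputs, $\Pi_m$ is an orthogonal projection with respect to $\langle\cdot,\cdot\rangle_n$ whenever $m\le n$ are powers of two.

The first ingredient says that a stationary residual cannot be fitted by a function of the input that is constant on the cells, even if the function is chosen after seeing the data.

\begin{theorem}\label{overfit}
Let the inputs be $\alpha$-mixing, and let $(U_t,Z_t)$ be strictly stationary and ergodic, with $|Z_0|\le1$ and $\E(Z_0\mid U_0)=0$. Then $\E|\Pi_nZ|_n^2\to0$ as $n\to\infty$ along powers of two.
\end{theorem}

We prove this by showing that $\Pi_mZ$ and $\Pi_nZ$ are almost orthogonal when $m$ is large and $n$ is much larger. Since $Z$ is bounded, only finitely many of these projections can exceed any given size. A similar use of well-separated scales appears in the proof of the return-times theorem in the appendix to \citet{B1989}. Here the almost orthogonality comes from the second ingredient, in which $\|\cdot\|$ is the operator norm.

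\begin{theorem}\label{matrix}
For every $b\ge1$ and $\eta>0$ there are $a>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $d\le2^{bN}$. Let $A_t$ be a strictly stationary sequence of real symmetric $d\times d$ matrices such that $\E(A_0)=0$, $\|A_0\|\le1$ and $\alpha_A(1)\le a$. Then
\[
\E\Big\|2^{-N}\sum_{t=1}^{2^N}A_t\Big\|\le\eta .
\]
\end{theorem}

The threshold $a$ does not depend on $N$ or $d$. For any $\alpha$-mixing sequence, it can therefore be met by splitting time into a fixed number of arithmetic progressions.

\subsection{The role of strong mixing}

The inputs are \emph{tail trivial} if every event in $\bigcap_k\sigma(X_t,\,t\le-k)$ has probability $0$ or $1$. This property is implied by $\alpha$-mixing, and it implies mixing in the ergodic-theoretic sense. It does not suffice for Theorem~\ref{main}, even in a very simple system.

\begin{theorem}\label{counter}
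There is a stationary, tail trivial Markov chain $X_t$ with standard normal marginals for which the following holds. Let $\epsilon_0$ be a symmetric random sign independent of the inputs, and let $Y_t=X_t+(-1)^t\epsilon_0$. Then the pairs are stationary and ergodic and the anomalies are effective, but almost surely $V_n=O(\log n)$ and $I_{n_i}\to1$ along a deterministic sequence $n_i\to\infty$.
\end{theorem}

\subsection{Vector inputs and outputs}

\citet[Section~9]{SYZ} ask how the method might be extended to multidimensional inputs. For $\mathbf{x}\in[0,1)^k$, let $\psi(\mathbf{x})\in[0,1)$ be obtained by interleaving the binary digits of the coordinates, using expansions that do not end in all ones. Sort the observations by $\psi(\mathbf{X}_t)$, and define $V_n$ and $B_{n,p}$ through Euclidean distances between consecutive outputs. This ordering is a version of the space-filling curve heuristic of \citet{PB1989}.

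\begin{corollary}\label{vector}
Let $k\ge2$, and let the pairs of vectors $(\mathbf{X}_t,\mathbf{Y}_t)$ be strictly stationary and ergodic. Suppose that the inputs $\mathbf{X}_t\in[0,1)^k$ are $\alpha$-mixing and have an atomless marginal law. Put $p=k/(k-1)$.
\begin{enumerate}
\item[\rm(i)] If $\mathbf{Y}_t=h_0(\mathbf{X}_t)$ with a Lipschitz function $h_0$, then $B_{n,p}$ is bounded.
\item[\rm(ii)] If the anomalies are effective, then $B_{n,p}\to_\PP\infty$.
\end{enumerate}
\end{corollary}

Covering all dimensions in this way uses Theorem~\ref{main} for $p$ arbitrarily close to $1$.

\section{A summary and open problems}
\label{summary}

With strongly mixing inputs, the indices $B_{n,p}$ reveal every effective anomaly that is jointly stationary and ergodic with the inputs. The same is true of $I_n$ when the outputs have a finite moment of some order greater than one. The analyst thus needs no model for how the anomalies arise or enter the system.

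As in \citet{SYZ}, the convergence in Theorem~\ref{main} is in probability. We do not know whether it always holds almost surely. The proof of Theorem~\ref{overfit} is by contradiction and gives no bound on the sample size needed for detection. It would be useful to obtain such bounds for specific classes of anomalies, and to treat intruders whose rules change over time.

\appendix
\section{Technical details}
\label{proofs}

We use the following covariance inequality of \citet{DP1982}, which is a consequence of Grothendieck's inequality.

\begin{lemma}\label{cov}
Let $\zeta$ and $\zeta'$ take values in a separable real Hilbert space and have norms bounded by $c$ and $c'$. If $|\PP(A\cap B)-\PP(A)\PP(B)|\le a$ for all $A\in\sigma(\zeta)$ and $B\in\sigma(\zeta')$, then
\[
|\E\langle\zeta,\zeta'\rangle-\langle\E\zeta,\E\zeta'\rangle|\le10\,acc'.
\]
\end{lemma}

For a matrix $x$, let $\|x\|_q$ be the Schatten norm, that is, the $\ell_q$ norm of its singular values. For symmetric matrices, $x_+$ is the positive part and $\preceq$ is the positive semidefinite order. Scalars are identified with multiples of the identity matrix.

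The Lieb--Thirring inequality \citep[see][]{A1990} states that $\tr\big((yzy)^r\big)\le\tr(y^rz^ry^r)$ for $y,z\succeq0$ and $r\ge1$. With $z=x^2$ and $r=q/4$, it gives
\begin{equation}\label{LT}
\|xy\|_{q/2}^{q/2}\le\tr(x^{q/2}y^{q/2})\qquad(x,y\succeq0,\ q\ge4).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{baseline}]
By the ergodic theorem, the inputs $X_1,X_2,\dots$ almost surely form a dense subset of $(a_X,b_X)$. We always have $V_n\le v$. Given $x_0<\dots<x_r$ in $(a_X,b_X)$, approximate each $x_i$ by an input. Continuity of $h_0$ gives $\liminf V_n\ge\sum_i|h_0(x_i)-h_0(x_{i-1})|$, and so $V_n\to v$. The smallest and largest inputs tend to $a_X$ and $b_X$ from within the interval. Equation~\eqref{index} completes the proof.
\end{proof}

The next proof doubles the sample repeatedly, as is customary for $\rho$-mixing sequences \citep{I1975}. The quantity that we follow is a variant of the $K$-functional of interpolation theory \citep{BL1976}. Considering all values of its parameter at once produces a bounded Hilbert-space vector, to which Lemma~\ref{cov} applies.

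\begin{proof}[Proof of Theorem~\ref{matrix}]
Put $q=12b$ and fix $\delta\in(0,1)$. For a symmetric $d\times d$ matrix $A$ with $\|A\|\le1$, and for $s\in\mathbb{Z}$, define
\[
\varphi_s(A)=\min_{\delta\le\theta\le1}\big\{\theta+2^s\|(A-\theta)_+\|_q^2\big\}\in[\delta,1].
\]
Let $\theta_s(A)$ be the smallest minimizer, and let $x_s(A)=(A-\theta_s(A))_+$.

Using $\theta_s(A)$ in the definition of $\varphi_{s-1}(A)$ shows that $2^{s-1}\|x_s(A)\|_q^2\le\varphi_s(A)-\varphi_{s-1}(A)$. Hence
\begin{equation}\label{energy}
\sum_{s\in\mathbb{Z}}2^s\|x_s(A)\|_q^2\le2 .
\end{equation}
We also have
\begin{equation}\label{sandwich}
\|A_+\|-2^{-s}\le\varphi_s(A)\le\delta+2^sd^{2/q}.
\end{equation}
The upper bound comes from $\theta=\delta$. The lower bound follows from $\|A_+\|\le\theta_s(A)+\|x_s(A)\|_q$ and the inequality $u\le2^su^2+2^{-s}$.

\smallskip\noindent\emph{Step 1: averaging two matrices.}
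Let $A'$ be another such matrix. Put $x=x_s(A)$, $y=x_s(A')$ and $\theta=(\theta_s(A)+\theta_s(A'))/2$. Then $(A+A')/2-\theta\preceq(x+y)/2$. By Weyl's monotonicity of eigenvalues, the positive part of the left-hand side has Schatten $q$-norm at most $\|x+y\|_q/2$. Moreover,
\[
\|x+y\|_q^2=\|(x+y)^2\|_{q/2}\le\|x\|_q^2+\|y\|_q^2+2\|xy\|_{q/2}.
\]
Consequently,
\begin{equation}\label{merge}
\varphi_{s+1}\Big(\frac{A+A'}2\Big)\le\frac{\varphi_s(A)+\varphi_s(A')}2+2^s\|x_s(A)x_s(A')\|_{q/2}.
\end{equation}

For $x\succeq0$, put $\widehat x=\|x\|_q^{1-q/2}x^{q/2}$, with $\widehat 0=0$. This is a normalized Mazur map, and $\|\widehat x\|_2=\|x\|_q$. Inequality~\eqref{LT} becomes
\begin{equation}\label{mazur}
\|xy\|_{q/2}\le\big(\|x\|_q\|y\|_q\big)^{1-2/q}\big(\tr(\widehat x\,\widehat y)\big)^{2/q}.
\end{equation}
Define $\Psi(A)=\big(2^{s/2}\widehat{x_s(A)}\big)_{s\in\mathbb{Z}}$, an element of the Hilbert space of square-summable sequences of matrices. By~\eqref{energy}, its squared norm is at most $2$.

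\smallskip\noindent\emph{Step 2: the error in one doubling.}
Let $S_j$ be the average of $A_1,\dots,A_{2^j}$, and let $S_j'$ be the average of the next $2^j$ terms. Put
\[
e_j(s)=2^s\,\E\|x_s(S_j)x_s(S_j')\|_{q/2}.
\]
By~\eqref{mazur}, H\"older's inequality, \eqref{energy} and Lemma~\ref{cov},
\begin{equation}\label{err1}
\sum_se_j(s)\le2^{1-2/q}\big(\E\langle\Psi(S_j),\Psi(S_j')\rangle\big)^{2/q}
\le2^{1-2/q}\big(\|\E\Psi(S_j)\|^2+20a\big)^{2/q}.
\end{equation}

To bound the mean of $\Psi(S_j)$, let $R$ be the spectral projection of $S_j$ for the interval $(\delta,\infty)$. For a deterministic unit vector $v$, Lemma~\ref{cov} applied to the vectors $A_tv$ gives $\E|S_jv|^2\le2^{-j}+10a$. Since $0\preceq R\preceq\delta^{-2}S_j^2$, we obtain
\[
\|\E R\|\le\delta^{-2}(2^{-j}+10a).
\]
Write $w=\widehat{x_s(S_j)}$ and $z=\E w$. We have $w=Rw$, because $\theta_s\ge\delta$. Hence
\[
\|z\|_2^2=\E\tr(zRw)\le\big(\E\|Rz\|_2^2\big)^{1/2}\big(\E\|w\|_2^2\big)^{1/2}
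\le\|\E R\|^{1/2}\|z\|_2\big(\E\|w\|_2^2\big)^{1/2},
\]
and thus $\|z\|_2^2\le\|\E R\|\,\E\|w\|_2^2$. Multiplying by $2^s$ and summing yields $\|\E\Psi(S_j)\|^2\le2\|\E R\|$. Bound~\eqref{err1} now gives
\begin{equation}\label{err2}
\sum_se_j(s)\le2\Big(\frac{2^{-j}+20a}{\delta^2}\Big)^{2/q}.
\end{equation}

\smallskip\noindent\emph{Step 3: iteration.}
By~\eqref{merge} and stationarity, $\E\varphi_{s+1}(S_{j+1})\le\E\varphi_s(S_j)+e_j(s)$. Iterating and using~\eqref{sandwich}, we have for every $s$
\[
\E\|(S_N)_+\|\le\delta+2^sd^{2/q}+2^{-s-N}+\sum_{j=0}^{N-1}e_j(s+j).
\]
Average this bound over the integers $s\in[-2N/3,-N/3]$. There are at least $N/4$ of them when $N\ge12$. Since $d^{2/q}\le2^{N/6}$, bound~\eqref{err2} implies
\[
\E\|(S_N)_+\|\le\delta+2^{1-N/6}+\frac8N\sum_{j=0}^{N-1}\Big(\frac{2^{-j}+20a}{\delta^2}\Big)^{2/q}.
\]
The right-hand side depends only on $b,\delta,a,N$, and it tends to $\delta+8(20a/\delta^2)^{2/q}$ as $N\to\infty$. We make it at most $\eta/2$ by choosing first $\delta$, then $a$, and then $N_0$. The same bound holds for the sequence $-A_t$, and $\|S_N\|\le\|(S_N)_+\|+\|(-S_N)_+\|$. This proves Theorem~\ref{matrix}.
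\end{proof}

The proof of Theorem~\ref{overfit} requires two lemmas, both about the inputs only. In them, $m$ and $n$ are powers of two.

\begin{lemma}\label{hist}
Let the inputs be $\alpha$-mixing, and let $0<\beta<1$. Then
\[
\sup_g\ \E\sum_c\Big|\frac1n\sum_{t=1}^n\one\{g(U_t)=c\}-\PP(g(U_0)=c)\Big|\to0
\]
as $n\to\infty$, where the supremum is over all Borel maps $g$ with at most $n^\beta$ values.
\end{lemma}

\begin{proof}
Write $n=2^N$, choose $\beta'\in(\beta,1)$, and put $k=\lceil\beta'N\rceil$. The values of $g$ with probability below $2^{-k}$ have total probability at most $n^{\beta-\beta'}$. Merging them with a most likely value changes the expectation by at most $4n^{\beta-\beta'}$. We may thus assume that $P(c):=\PP(g(U_0)=c)\ge2^{-k}$ for all values $c$.

Fix $r=2^i$, and put $a=\alpha_X(r)$ and $M=N-i$. Split $\{1,\dots,n\}$ into residue classes modulo $r$. By the triangle inequality and stationarity, it suffices to bound $\E\sum_c|P_M(c)-P(c)|$, where $P_j$ is the empirical law of $g(U_r),g(U_{2r}),\dots,g(U_{2^jr})$.

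Let $H$ denote entropy in bits. The binary entropy function satisfies $H_2(u)\le2\sqrt{u(1-u)}$ \citep[see][]{L1991}. Hence, for any probability vectors $Q$ and $Q'$,
\begin{align*}
H\Big(\frac{Q+Q'}2\Big)-\frac{H(Q)+H(Q')}2
&=\sum_c\frac{Q(c)+Q'(c)}2\Big(1-H_2\Big(\frac{Q(c)}{Q(c)+Q'(c)}\Big)\Big)\\
&\ge1-\sum_c\sqrt{Q(c)Q'(c)}.
\end{align*}
Put $b_j(c)=\E\sqrt{P_j(c)/P(c)}$, which lies in $[0,1]$. Apply the last inequality to the two halves of the sample defining $P_{j+1}$, and apply Lemma~\ref{cov} to the unit vectors $\sqrt Q$ and $\sqrt{Q'}$. Since $b_j(c)^2\le b_j(c)$, we get
\begin{equation}\label{increment}
\E H(P_{j+1})-\E H(P_j)\ge\sum_cP(c)\big(1-b_j(c)\big)-10a.
\end{equation}

Concavity of the square root shows that $b_j(c)$ is non-decreasing in $j$. Also, $P_j(c)$ is either zero or at least $2^{-j}$, so $\sqrt{P_j(c)}\le2^{j/2}P_j(c)$ and $b_j(c)\le\sqrt{2^jP(c)}$. The sum of $b_j(c)$ over $0\le j<\log_2(1/P(c))$ is therefore at most $4$, and all these $j$ are smaller than $k$. For $N$ so large that $M>k$, it follows that
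\[
\sum_{j=0}^{M-1}\big(1-b_j(c)\big)\ge\log_2\frac1{P(c)}-4+(M-k)\big(1-b_M(c)\big).
\]
Now sum~\eqref{increment} over $j<M$, using $H(P_0)=0$ and $\E H(P_M)\le H(P)$. We obtain
\[
H(P)\ge H(P)-4+(M-k)\sum_cP(c)\big(1-b_M(c)\big)-10aM.
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\Big(\E\sum_c|P_M(c)-P(c)|\Big)^2
&\le4\,\E\sum_c\Big(\sqrt{P_M(c)}-\sqrt{P(c)}\Big)^2\\
&=8\sum_cP(c)\big(1-b_M(c)\big)\le\frac{32+80aM}{M-k}.
\end{align*}
The last expression does not depend on $g$ and tends to $80\alpha_X(r)/(1-\beta')$ as $N\to\infty$. Letting $r\to\infty$ proves Lemma~\ref{hist}.
\end{proof}

We return to the notation of Section~\ref{ingredients}. Let $\mathcal{F}_n$ be the set of functions $f:[0,1)\to[-1,1]$ that are constant on each cell of $\mathcal{C}_n$, and write $f(U)$ for the sequence $(f(U_t))_{t\ge1}$.

\begin{lemma}\label{quad}
If the inputs are $\alpha$-mixing, then for every fixed $m$,
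\[
\E\sup_{f\in\mathcal{F}_n}\Big|\,|\Pi_mf(U)|_n^2-\E|\Pi_mf(U)|_m^2\Big|\to0\qquad\text{as }n\to\infty.
\]
\end{lemma}

\begin{proof}
Write $n=2^N$ and $K=K_n$. Identify functions that are constant on the cells of $\mathcal{C}_n$ with vectors $f\in\mathbb{R}^K$. For an $m$-block $J$, define the quadratic form $Q_J(f)=m^{-1}\sum_{t\in J}(\Pi_mf(U))_t^2$. It depends only on the inputs in $J$, and
\begin{equation}\label{form}
0\le Q_J(f)\le\frac1m\sum_{t\in J}f(U_t)^2.
\end{equation}
The quantity $|\Pi_mf(U)|_n^2$ is the average of $Q_J(f)$ over the first $n/m$ blocks $J$.

Choose $\gamma'\in(\gamma,1)$, and put $\ell=2^{\lceil\gamma'N\rceil}$ and $T=n/\ell$. For large $N$, we have $\ell\ge m$ and $T\ge2$. Within the $i$-th $\ell$-block, call a cell of $\mathcal{C}_n$ \emph{crowded} if it contains more than $2\ell/K$ of the values $U_t$ from that block. Let $\rho_i$ be the fraction of these values that lie in crowded cells. The empirical frequency $u$ of a crowded cell satisfies $u\le2(u-1/K)$. Since $K\le\ell^{\gamma/\gamma'}$, Lemma~\ref{hist} gives $\E\rho_i=\E\rho_1\to0$.

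Discard each $m$-block that contains a value in a crowded cell. This is the analogue of removing vertices of high degree from a sparse random graph \citep{FO2005}. At most a fraction $m\rho_i$ of the $m$-blocks in the $i$-th $\ell$-block is discarded. Define a symmetric $K\times K$ matrix $M_i$ by
\[
\frac1Kf^\top M_if=\frac m\ell\sum_JQ_J(f),\qquad f\in\mathbb{R}^K,
\]
where the sum is over the retained $m$-blocks of the $i$-th $\ell$-block. Each cell contains at most $2\ell/K$ retained values, so~\eqref{form} implies $0\preceq M_i\preceq2$. Thus the matrices $A_i=(M_i-\E M_i)/2$ are centred and satisfy $\|A_i\|\le1$.

For $f\in\mathcal{F}_n$, we have $f^\top f\le K$ and $0\le Q_J(f)\le1$. The expectation in the lemma is therefore at most
\begin{equation}\label{reduce}
2\,\E\Big\|\frac1T\sum_{i=1}^TA_i\Big\|+2m\,\E\rho_1 .
\end{equation}
Each $A_i$ is the same function of the inputs in its own block. Hence the subsequences with even and odd $i$ are stationary, and their mixing coefficients at lag one are at most $\alpha_X(\ell)$, which tends to zero. Each subsequence contributes $T/2$ terms, and $K\le(T/2)^{2/(1-\gamma')}$ for large $N$. Theorem~\ref{matrix} with $b=2/(1-\gamma')$ shows that~\eqref{reduce} tends to zero. This proves Lemma~\ref{quad}.
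\end{proof}

In the next two proofs we use
\[
\Delta_n=\sum_{c\in\mathcal{C}_n}\Big|\frac1n\sum_{t=1}^n\one\{U_t\in c\}-\frac1{K_n}\Big|.
\]
Lemma~\ref{hist} shows that $\E\Delta_n\to0$.

\begin{proof}[Proof of Theorem~\ref{overfit}]
\emph{Step 1: deterministic functions.}
Put
\[
\eta_m=\sup_f\ \E\sum_{c\in\mathcal{C}_m}\Big|\frac1m\sum_{t=1}^mf(U_t)\one\{U_t\in c\}-\int_cf(u)\,\dd u\Big|,
\]
where the supremum is over all Borel functions $f:[0,1)\to[-1,1]$. Since $f=\frac12\int_{-1}^1(2\cdot\one\{f>v\}-1)\,\dd v$, convexity allows us to restrict the supremum to functions with values $\pm1$. For such $f$, the map that sends $u$ to its cell and to $f(u)$ has at most $2K_m$ values. Lemma~\ref{hist} with any $\beta\in(\gamma,1)$ gives $\eta_m\to0$.

Cell averages of $f(U)$ lie in $[-1,1]$, so their squares are bounded by their absolute values. Hence, for every deterministic Borel $f$ with $|f|\le1$,
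\begin{equation}\label{det}
\E|\Pi_mf(U)|_m^2\le\eta_m+\sum_{c\in\mathcal{C}_m}\Big|\int_cf(u)\,\dd u\Big|.
\end{equation}

\smallskip\noindent\emph{Step 2: two scales.}
Fix $m$ and let $n\ge m$. For $t\le n$, we have $(\Pi_nZ)_t=f_n(U_t)$ with a random $f_n\in\mathcal{F}_n$, which we set to zero on empty cells. Since $\mathcal{C}_n$ refines $\mathcal{C}_m$, the sums of $f_n(U_t)$ and of $Z_t$ over $\{t\le n:U_t\in c\}$ agree for each $c\in\mathcal{C}_m$. Consequently,
\[
\sum_{c\in\mathcal{C}_m}\Big|\int_cf_n(u)\,\dd u\Big|
\le\Delta_n+\sum_{c\in\mathcal{C}_m}\Big|\frac1n\sum_{t=1}^nZ_t\one\{U_t\in c\}\Big|.
\]
The right-hand side tends to zero in mean, by the ergodic theorem and the assumption $\E(Z_0\mid U_0)=0$.

Lemma~\ref{quad} is uniform over $\mathcal{F}_n$, so it can be evaluated at the random function $f_n$. Together with~\eqref{det}, it gives
\[
\limsup_{n\to\infty}\E|\Pi_m\Pi_nZ|_n^2\le\eta_m .
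\]
Since $\langle\Pi_mZ,\Pi_nZ\rangle_n=\langle Z,\Pi_m\Pi_nZ\rangle_n$ and $|Z|_n\le1$, we conclude that
\begin{equation}\label{orth}
\limsup_{n\to\infty}\big|\E\langle\Pi_mZ,\Pi_nZ\rangle_n\big|\le\sqrt{\eta_m}.
\end{equation}

\smallskip\noindent\emph{Step 3: many scales.}
Suppose that $\E|\Pi_nZ|_n^2\ge\lambda>0$ for infinitely many $n$, and fix an integer $L>2/\lambda$. Among these $n$, keep only those with $\sqrt{\eta_n}<L^{-2}$. By~\eqref{orth}, we can successively select $n_1<\dots<n_L$ from them so that
\[
\big|\E\langle\Pi_{n_i}Z,\Pi_{n_j}Z\rangle_{n_j}\big|\le L^{-2}\qquad(i<j).
\]
For $i\le j$, the inner product $\langle\Pi_{n_i}Z,\Pi_{n_j}Z\rangle_{n_L}$ is an average of identically distributed contributions from $n_j$-blocks. It therefore has the same mean as $\langle\Pi_{n_i}Z,\Pi_{n_j}Z\rangle_{n_j}$. Using also $\langle Z,\Pi_{n_i}Z\rangle_{n_L}=|\Pi_{n_i}Z|_{n_L}^2$, we arrive at
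\[
0\le\E\Big|Z-\sum_{i=1}^L\Pi_{n_i}Z\Big|_{n_L}^2\le1-L\lambda+1<0.
\]
This contradiction proves Theorem~\ref{overfit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $p>1$ and choose $\gamma\in(1/p,1)$. Put
\[
W_t=\tfrac12\tanh(Y_t),\qquad g(u)=\E(W_0\mid U_0=u),\qquad Z_t=W_t-g(U_t).
\]
The sequence $Z_t$ satisfies the assumptions of Theorem~\ref{overfit}. Moreover, $\sigma^2:=\E(Z_0^2)>0$, since otherwise $Y_0$ would be a Borel function of $X_0$. For $n$ a power of two, write
\[
W-\Pi_nW=Z-\Pi_nZ+\big(g(U)-\Pi_ng(U)\big).
\]
The ergodic theorem gives $|Z|_n\to\sigma$, and Theorem~\ref{overfit} gives $|\Pi_nZ|_n\to_\PP0$. Let $g_n$ be obtained by averaging $g$ over each cell of $\mathcal{C}_n$. The sequence $g_n(U)$ lies in the range of the projection $\Pi_n$, and so
\[
\E|g(U)-\Pi_ng(U)|_n^2\le\int_0^1\big(g(u)-g_n(u)\big)^2\,\dd u\to0.
\]
It follows that
\begin{equation}\label{residual}
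|W-\Pi_nW|_n^2\to_\PP\sigma^2.
\end{equation}

For $c\in\mathcal{C}_n$, let $\omega_c\in[0,1]$ be the diameter of $\{W_t:t\le n,\ U_t\in c\}$, with $\omega_c=0$ for empty cells. Take any integer $n'\ge n$. When the first $n'$ observations are sorted by input, those belonging to one cell are consecutive. Since $\frac12\tanh$ is a contraction, $\sum_c\omega_c\le V_{n'}$. Therefore
\[
|W-\Pi_nW|_n^2\le\sum_{c\in\mathcal{C}_n}\frac{\omega_c}{n}\sum_{t=1}^n\one\{U_t\in c\}\le\frac{V_{n'}}{K_n}+\Delta_n .
\]
Given $n'$, let $n$ be the largest power of two not exceeding it. Then $K_n\ge(n')^\gamma/4$, and~\eqref{residual} yields
\[
\PP\big(V_{n'}\ge\sigma^2(n')^\gamma/8\big)\to1\qquad\text{as }n'\to\infty.
\]
As $\gamma>1/p$, the system is out of $p$-reasonable order.

Now assume that $\E(|Y_0|^p)<\infty$. Then $\max_{t\le n}|Y_t|=O_\PP(n^{1/p})$, and equation~\eqref{index} gives
\[
n^\kappa|I_n-1/2|\le O_\PP(1)\,\frac{n^{\kappa+1/p}}{V_n}.
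\]
Since $\kappa+1/p<1$, the right-hand side tends to zero in probability by the first part. This completes the proof of Theorem~\ref{main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{counter}]
Like the example of \citet{AS2016}, ours creates clustering on a rapidly increasing sequence of scales. Let $\Phi$ be the standard normal cdf. Choose integers $1=j_1<j_2<\cdots$ such that
\[
j_{i+1}\ge j_i+2\qquad\text{and}\qquad\Phi^{-1}(1-2^{1-j_{i+1}})\ge i2^{j_i}.
\]
Let $(D_{j,t})_{t\in\mathbb{Z}}$, $j\ge1$, be independent stationary symmetric Markov chains on $\{0,1\}$. At each step, chain $j_i$ keeps its state with probability $r_i\in(0,1)$, to be specified. Every other chain keeps its state with probability $1/2$. Put
\[
U_t=\sum_{j\ge1}2^{-j}D_{j,t},\qquad X_t=\Phi^{-1}(U_t).
\]

The input $X_t$ is standard normal and almost surely determines its digits, so the inputs form a Markov chain. If $\zeta$ is a function of finitely many $D_{j,t}$, convergence of finite Markov chains gives $\E(\zeta\mid X_t,\,t\le-k)\to\E\zeta$ in $L^2$. Such functions are dense, and hence the inputs are tail trivial. Being mixing, they are jointly ergodic with the independent ergodic sequence $\epsilon_t=(-1)^t\epsilon_0$. The anomalies are effective because $\epsilon_0$ is independent of $X_0$.

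We choose $n_i$ and $r_i$ recursively. The digits with $j<j_{i+1}$ and $j\ne j_i$ form a finite chain with positive transition probabilities, whose law involves only $r_1,\dots,r_{i-1}$. With $n_0=1$, choose $n_i>n_{i-1}$ so that $\log n_i\ge2^{j_{i+1}}$ and so that, with probability at least $1-2^{-i}$, this chain visits the all-ones state at both an even and an odd time in $[1,n_i]$. Then set $r_i=2^{-i}/n_i$. With probability at least $1-2^{-i}$, digit $j_i$ alternates throughout $[1,n_i]$. By the Borel--Cantelli lemma, almost surely both events occur for all large $i$.

For such $i$, any two times in $[1,n_i]$ whose values $U_t$ lie in the same dyadic interval of length $2^{-j_i}$ have the same parity, and thus the same anomaly. Writing $R_n$ for the range of $X_1,\dots,X_n$, we get
\[
V_n\le R_n+2^{j_i+1}\le R_n+2\log n\qquad(n_{i-1}<n\le n_i).
\]
Gaussian tail bounds and the Borel--Cantelli lemma give $R_n=O(\sqrt{\log n})$ almost surely. Hence $V_n=O(\log n)$.

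At one of the two visits to the all-ones state, digit $j_i$ also equals $1$. The input at that time is at least $i2^{j_i}$, and so $R_{n_i}\ge i2^{j_i}-X_1$. By~\eqref{index}, for large $i$,
\[
1\ge2I_{n_i}-1\ge\frac{R_{n_i}-2}{R_{n_i}+2^{j_i+1}}\to1 .
\]
This proves Theorem~\ref{counter}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{vector}]
The map $\psi$ is Borel and injective, so $\psi(\mathbf{X}_t)$ is $\alpha$-mixing with a continuous cdf. If the anomalies are effective, then some coordinate of $\mathbf{Y}_0$ is not a function of $\psi(\mathbf{X}_0)$. Applying Theorem~\ref{main} to that coordinate proves~(ii).

For~(i), note that the inputs in any dyadic cube are consecutive in the ordering. Hence at most $2^{kj}$ consecutive pairs lie in different cubes of side $2^{-j}$. A pair first separated at level $j$ has sup-norm distance at most $2^{1-j}$. For every $J\ge1$, the sum of the distances between consecutive inputs is therefore at most
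\[
\sum_{j=1}^J2^{kj}2^{1-j}+n2^{-J}.
\]
Taking $J=\lceil k^{-1}\log_2n\rceil$ and using the Lipschitz property gives $V_n=O(n^{1-1/k})$, as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Araki(1990)]{A1990}
Araki, H. (1990). On an inequality of Lieb and Thirring. \emph{Letters in Mathematical Physics}, 19, 167--170.

\bibitem[Arlotto and Steele(2016)]{AS2016}
Arlotto, A. and Steele, J.M. (2016). Beardwood--Halton--Hammersley theorem for stationary ergodic sequences: a counterexample. \emph{Annals of Applied Probability}, 26, 2141--2168.

\bibitem[Banna et al.(2016)]{BMY2016}
Banna, M., Merlev\`ede, F. and Youssef, P. (2016). Bernstein-type inequality for a class of dependent random matrices. \emph{Random Matrices: Theory and Applications}, 5, 1650006.

\bibitem[Bergh and L\"ofstr\"om(1976)]{BL1976}
Bergh, J. and L\"ofstr\"om, J. (1976). \emph{Interpolation Spaces: An Introduction}. Springer, Berlin.

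\bibitem[Bourgain(1989)]{B1989}
Bourgain, J. (1989). Pointwise ergodic theorems for arithmetic sets (with an appendix by the author, H.~Furstenberg, Y.~Katznelson and D.S.~Ornstein). \emph{Publications Math\'ematiques de l'IH\'ES}, 69, 5--45.

\bibitem[Chatterjee(2021)]{C2021}
Chatterjee, S. (2021). A new coefficient of correlation. \emph{Journal of the American Statistical Association}, 116, 2009--2022.

\bibitem[Dehling and Philipp(1982)]{DP1982}
Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Annals of Probability}, 10, 689--701.

\bibitem[Feige and Ofek(2005)]{FO2005}
Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. \emph{Random Structures and Algorithms}, 27, 251--275.

\bibitem[Gao et al.(2026)]{GHL2026}
Gao, Y., Hou, Y. and Lin, Z. (2026). Nearest-neighbor radii under dependent sampling. arXiv:2605.14343.

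\bibitem[Gribkova and Zitikis(2020)]{GZ2020}
Gribkova, N. and Zitikis, R. (2020). Detecting intrusions in control systems: a rule of thumb, its justification and illustrations. \emph{Journal of Statistics and Management Systems}, 23. arXiv:1806.06295.

\bibitem[Holst and Irle(2001)]{HI2001}
Holst, M. and Irle, A. (2001). Nearest neighbor classification with dependent training sequences. \emph{Annals of Statistics}, 29, 1424--1442.

\bibitem[Ibragimov(1975)]{I1975}
Ibragimov, I.A. (1975). A note on the central limit theorem for dependent random variables. \emph{Theory of Probability and Its Applications}, 20, 135--141.

\bibitem[Lin(1991)]{L1991}
Lin, J. (1991). Divergence measures based on the Shannon entropy. \emph{IEEE Transactions on Information Theory}, 37, 145--151.

\bibitem[Morvai et al.(1999)]{MKN1999}
Morvai, G., Kulkarni, S.R. and Nobel, A.B. (1999). Regression estimation from an individual stable sequence. \emph{Statistics}, 33, 99--118.

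\bibitem[Nobel(1999)]{N1999}
Nobel, A.B. (1999). Limits to classification and regression estimation from ergodic processes. \emph{Annals of Statistics}, 27, 262--273.

\bibitem[Platzman and Bartholdi(1989)]{PB1989}
Platzman, L.K. and Bartholdi, J.J. (1989). Spacefilling curves and the planar travelling salesman problem. \emph{Journal of the ACM}, 36, 719--737.

\bibitem[Sun et al.(2020)]{SYZ}
Sun, N., Yang, C. and Zitikis, R. (2020). Detecting systematic anomalies affecting systems when inputs are stationary time series. arXiv:2011.10195.

\bibitem[Yakowitz et al.(1999)]{YGKM1999}
Yakowitz, S., Gy\"orfi, L., Kieffer, J. and Morvai, G. (1999). Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. \emph{Journal of Multivariate Analysis}, 71, 24--41.

\end{thebibliography}
\end{document}
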